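# Nearly Tight Over-Fitting Bounds for Cross-Validated Multiple Kernel Ridge Regression via Leave-One-Kernel-Out Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** When cross-validation (CV) is minimized over the weights of many base kernels, the criterion itself can be over-fitted. Liu and Liao proposed to control over-fitting through the perturbation of the kernel matrix caused by removing one example. We instead remove one *base kernel*, measure the perturbation in relative terms, and sum over the kernels. The resulting stability $s$ needs no labels. We study $k$-fold CV of kernel ridge regression with $n$ examples, $M$ bounded base kernels, weights of total mass at most one, regularization parameter $\lambda\in[1/n,1]$, and labels of second moment at most one. Rates are stated up to factors polynomial in $k$ and $\log(nM)$. For Lipschitz losses, CV estimates the risk of the fold-trained predictors within $\sqrt{(1+s)/n}$, uniformly in the weights and up to a common shift. Conversely, for *every* dictionary and *every* input distribution whose largest stability $s^*$ exceeds such a factor, there are labels for which the expected largest underestimate of the absolute loss is $\sqrt{s^*/n}$. Penalizing CV by $s$ yields oracle inequalities over all weights. For mixtures of Gaussian kernels in any dimension, the worst-case over-fitting is $\lambda^{-1/4}n^{-1/2}$, where norm-based bounds give $\lambda^{-1/2}n^{-1/2}$.

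## 1 Introduction

The accuracy of a kernel method depends on its kernel. A flexible way to choose one is to combine a dictionary of base kernels with nonnegative weights [11] and to tune the weights by cross-validation (CV). CV is computed from a finite sample, however, so a long enough search will fit its noise [4]. Bengio [3] asked how much over-fitting results from optimizing many hyper-parameters.

Liu and Liao [15] suggested that the answer can be read from the kernel matrix, without the labels. They defined kernel stability as the spectral norm of the change in this matrix when an example is removed, and added it to CV as a penalty. Their analysis concerns the variance of CV at a fixed kernel. It does not bound the error incurred by searching over kernels, and they list multiple kernel learning and generalization bounds as future work.

We determine this error for kernel ridge regression (KRR), for each dictionary separately, in terms of a label-free quantity $s$ that we call *leave-one-kernel-out stability*. The setting is $k$-fold CV with $M$ bounded base kernels, weights of total mass at most one, $\lambda\in[1/n,1]$, and labels of second moment at most one. The following rates omit factors polynomial in $k$ and $\log(nM)$.

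- For Lipschitz losses, the error of CV is at most $\sqrt{(1+s)/n}$, simultaneously for all weights and up to a common shift (Theorem 1). The stability never exceeds the number of active kernels, the effective dimension, or $1/\lambda$, and it can be polynomially smaller than all three.
- For every dictionary and input distribution, the worst-case over-fitting under the absolute loss is $\sqrt{s^*/n}$, once the largest stability $s^*$ exceeds the omitted factors (Theorem 2). Thus $s^*$ is the effective number of hyper-parameters.
- CV penalized by $s$ competes with each weight vector at a price set by that vector's own stability. For bounded labels and the clipped square loss there is a fast-rate version (Theorem 3).
- Mixtures of Gaussian kernels have at most $\lambda^{-1/2}$ effective hyper-parameters in every dimension, and this is attained on the real line (Theorem 4). At $\lambda=1/n$, where norm-based bounds are vacuous, their worst-case over-fitting is $n^{-1/4}$.

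Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 defines the stability and gives the two bounds. Section 5 turns them into a selection criterion, Section 6 treats Gaussian kernels, and Section 7 concludes. The proofs are in the appendices.

## 2 Related Work

The variance and mean squared error of CV for a single algorithm are studied in [10, 15, 17]. For continuous hyper-parameters, Lecué and Mitchell [13] gave oracle inequalities under entropy conditions. Feng and Simon [7] addressed Bengio's question by showing that, under a Lipschitz condition, $M$ hyper-parameters cost about as much as $M$ ordinary parameters. Such counts say nothing once $M\ge n$.

Bounds for learning the kernel instead control all functions of bounded norm. In our normalization, those of Srebro and Ben-David [19] and of Cortes et al. [5] are roughly $\sqrt{(M+1/\lambda)/n}$ and $\sqrt{\log M/(\lambda n)}$. For mixtures of Gaussians, that of Ying and Campbell [22] is of order $(\lambda n)^{-1/2}$. Localized analyses [8, 9] use the spectra of the base kernels, and Meyer and Musco [16] study the tuning of spectral mixture kernels in an active regression model. These works pay for fitting the function as well as for choosing the kernel, whereas held-out data pay only for the choice. We know of no earlier lower bound for CV that matches an upper bound on every dictionary.

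Our main tool comes from spectral sparsification [18]. Basu et al. [2] use the sum of relative spectral norms to sparsify sums of positive semidefinite matrices, and characterize how sparse such sums can be made. The sum is a total sensitivity in the sense of Langberg and Schulman [12]. The effect of kernel approximation on KRR is analyzed in [1, 6]. So the quantity $s$ and the sampling scheme are borrowed. Our contribution is to show that $s$ governs the over-fitting of CV from both sides, and to find its worst-case order for Gaussian kernels.

## 3 Preliminaries and Notations

Let $S=\{z_i=(x_i,y_i)\}_{i=1}^n$, $n\ge4$, be drawn i.i.d. from a distribution $P$ with $\mathbb Ey^2<\infty$ and input marginal $P_X$. For a probability measure $Q$, we write $Q\varphi=\int\varphi\,dQ$, and $\|\cdot\|_Q$, $\langle\cdot,\cdot\rangle_Q$ for the norm and inner product of $L^2(Q)$. The empirical measure of a sample $U$ is $P_U$, abbreviated to $U$ in subscripts and superscripts. The letters $C,c$ denote positive absolute constants that may change from line to line.

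The dictionary consists of measurable kernels $K_1,\dots,K_M$ with $K_j(x,x)\le1$ and separable reproducing kernel Hilbert spaces $(\mathcal H_j,\|\cdot\|_j)$. For $\mu\ge0$, put $|\mu|=\sum_j\mu_j$ and $K_\mu=\sum_j\mu_jK_j$. The space $\mathcal H_\mu$ of $K_\mu$ has norm
$$\|f\|_\mu^2=\min\Big\{\sum_j\|f_j\|_j^2/\mu_j: f=\sum_jf_j\Big\}.$$
The candidate weights are $\Delta=\{\mu\ge0:|\mu|\le1\}$. KRR trained on $U$ returns
$$\operatorname*{arg\,min}_{f\in\mathcal H_\mu}\ \|y-f\|_U^2+\lambda\|f\|_\mu^2 .$$
Throughout, $1/n\le\lambda\le1$. Shrinking $\mu$ is equivalent to increasing $\lambda$, so a search over $\Delta$ also tunes the regularization.

Let $k\ge2$ divide $n$. Split $S$, independently of the data, into folds $S_1,\dots,S_k$ of size $q=n/k$, and let $f_\mu^i$ be KRR trained on $S\setminus S_i$. The validation loss $\ell(u,z)$ is 1-Lipschitz in the prediction $u$, with $\ell(0,\cdot)$ integrable. We write $\ell_f(z)=\ell(f(x),z)$ and define
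$$\mathrm{CV}(\mu)=\frac1k\sum_{i=1}^kP_{S_i}\ell_{f^i_\mu},\qquad R(\mu)=\frac1k\sum_{i=1}^kP\ell_{f_\mu^i}.$$
As in [15], $R(\mu)$ is the risk of the hypothesis that picks one of the $k$ predictors at random. For a convex loss it bounds the risk of their average.

Let $L_j^Q$ be the integral operator of $K_j$ on $L^2(Q)$, and $L_\mu^Q=\sum_j\mu_jL_j^Q$. For $Q=P_S$ these are the kernel matrices divided by $n$. We use the standard identity
$$\lambda\langle g,(L^Q_\mu+\lambda)^{-1}g\rangle_Q=\min_{f\in\mathcal H_\mu}\ \|g-f\|_Q^2+\lambda\|f\|_\mu^2,\tag{1}$$
whose minimizer is the KRR fit to $g$.

## 4 Over-Fitting Bounds of Cross-Validation

We measure over-fitting by the largest amount by which CV underestimates the risk:
$$\Omega=\mathbb E\sup_{\mu\in\Delta}\big[R(\mu)-\mathrm{CV}(\mu)\big].$$
For a single $\mu$, the expectation of this difference is zero. So $\Omega$ is entirely due to the search.

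### 4.1 Leave-One-Kernel-Out Stability

Removing the $j$th base kernel changes $L_\mu$ by $\mu_jL_j$. KRR inverts $L_\mu+\lambda$, so we measure the change against this operator.

**Definition 1 (Leave-one-kernel-out stability).** *For $\mu\in\Delta$ and a probability measure $Q$, let*
$$s_j^Q(\mu)=\big\|(L_\mu^Q+\lambda)^{-1/2}\,\mu_jL_j^Q\,(L_\mu^Q+\lambda)^{-1/2}\big\|,\qquad s^Q(\mu)=\sum_{j=1}^Ms_j^Q(\mu),$$
*where $\|\cdot\|$ is the operator norm. Put $s^*=\max_{\mu\in\Delta}s^P(\mu)$.*

Dropping the superscript $Q$, two equivalent forms are
$$s_j=\sup_{v\neq0}\frac{\mu_j\langle v,L_jv\rangle}{\langle v,(L_\mu+\lambda)v\rangle}=\mu_j\max_{\|g\|_j\le1}\langle g,(L_\mu+\lambda)^{-1}g\rangle .\tag{2}$$
Each $s_j$ is at most $1$, at most the trace of the operator that defines it, and at most $\mu_j\|L_j\|/\lambda$. Hence
$$s(\mu)\le\min\big\{\,|\operatorname{supp}\mu|,\ \ \operatorname{tr}L_\mu(L_\mu+\lambda)^{-1},\ \ 1/\lambda\,\big\}.\tag{3}$$

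The kernel stability $\beta_j$ of [15] is at least the largest row norm of the $j$th kernel matrix. Therefore $s^S(\mu)\le\sum_j\mu_j\beta_j/(\lambda\sqrt n)$. This can be very loose: copies of the constant kernel have $s\le1$ and $\beta_j\ge\sqrt n$.

### 4.2 Upper Bound

For $\delta\in(0,1/2)$, define
$$D=\log\frac{nM}\delta,\qquad \omega=1+\frac{kD\log^2n}{\lambda n},\qquad \rho_Q(\mu)=\omega\log n\,\sqrt{\frac{kD\,(1+s^Q(\mu))}{n}}.$$

**Theorem 1.** *Let $Z=(P-P_S)\ell(0,\cdot)$. With probability at least $1-2\delta$, for all $\mu\in\Delta$ and both $Q=P$ and $Q=P_S$,*
$$|R(\mu)-\mathrm{CV}(\mu)-Z|\le C\,\|y\|_S\,\rho_Q(\mu).$$

*Proof.* See Appendix A.

The shift $Z$ has mean zero and does not depend on $\mu$, so it has no effect on selection. Since $\lambda\ge1/n$, the factor $\omega$ is at most $1+kD\log^2n$. By (3), the theorem contains the rates $\sqrt{M/n}$ and $(\lambda n)^{-1/2}$, up to logarithms, for fixed $k$.

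### 4.3 Lower Bound for Every Dictionary

Fix the dictionary and $P_X$. Let $\Omega^*$ be the supremum of $\Omega$, for the loss $|u-y|$, over all conditional laws of $y$ with $\mathbb Ey^2\le1$. Put $\Lambda=k\log(nM)$.

**Theorem 2.** *For every dictionary, every $P_X$ and every $\lambda\in[1/n,1]$,*
$$\Omega^*\le C\Lambda^5\sqrt{\frac{1+s^*}{n}}.$$
*If $s^*\ge C\Lambda^{12}$, then also*
$$\Omega^*\ge c\,\Lambda^{-13}\sqrt{\frac{s^*}n}.$$

*Proof.* See Appendix B.

The lower bound chooses only the labels. Consequently, no bound that depends only on the dictionary and the inputs can improve on $\sqrt{s^*/n}$, for any such instance, by more than a power of $\Lambda$. We have not optimized the exponents.

## 5 Kernel Selection Criterion

Write $\rho=\rho_S$, which is computed from the kernel matrices alone. Theorem 1 suggests the criterion
$$\hat\mu\in\operatorname*{arg\,min}_{\mu\in\Delta}\ \mathrm{CV}(\mu)+\mathrm{pen}(\mu),$$
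with a penalty built from $\rho$.

**Theorem 3.** *There is an absolute constant $\eta_0$ such that the following hold for $\eta\ge\eta_0$.*

*(a) Let $\mathrm{pen}(\mu)=\eta\|y\|_S\,\rho(\mu)$. With probability at least $1-2\delta$,*
$$R(\hat\mu)\le\min_{\mu\in\Delta}\{R(\mu)+2\,\mathrm{pen}(\mu)\}.$$

*(b) Suppose $|y|\le1$ and use the loss $([u]-y)^2$, where $[u]$ is $u$ clipped to $[-1,1]$. Let $\mathcal E(\mu)$ be $R(\mu)$ minus the Bayes risk. For $\varepsilon\in(0,1/2]$, let*
$$\mathrm{pen}(\mu)=\eta\Big(\frac{\rho(\mu)^2}\varepsilon+\rho(\mu)\,b(\mu)\Big),\qquad b(\mu)=\frac1k\sum_{i=1}^k\sqrt\lambda\,\|f^i_\mu\|_\mu .$$
*With probability at least $1-3\delta$,*
$$\mathcal E(\hat\mu)\le\min_{\mu\in\Delta}\{(1+4\varepsilon)\,\mathcal E(\mu)+4\,\mathrm{pen}(\mu)\}.$$

*Proof.* See Appendix C.

In both parts the price depends on the stability of the competitor, however unstable the other candidates are. In (b) we have $\rho b\le\varepsilon b^2+\rho^2/\varepsilon$. Apart from a multiple of the regularization term $\varepsilon b^2$, the price is thus $(1+s^S(\mu))/(\varepsilon n)$, up to powers of $k$ and $D$.

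### 5.1 Time Complexity Analysis

Evaluating $s^S(\mu)$ takes one Cholesky factorization of $L_\mu^S+\lambda$ and one largest eigenvalue for each active kernel. An estimate within a constant factor suffices, and the power method provides one with high probability. The total cost is $O(n^3+Mn^2\log(nM))$, in addition to that of CV.

*Remark 1.* The criterion is not convex, and we do not claim that it can be minimized efficiently. Since the deviation bounds are uniform, Theorem 3 also holds with $\Delta$ replaced by any finite subset, including the points visited by a data-dependent search.

## 6 Mixtures of Gaussian Kernels

Theorem 2 reduces the over-fitting of a dictionary to a question about its operators. We answer that question for
$$K_j(x,x')=\exp\big(-\|x-x'\|^2/(2\tau_j)\big),\qquad x,x'\in\mathbb R^d,$$
the candidates used in [15]. For such dictionaries at $\lambda=1/n$, all three terms in (3) can be of order $n$.

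**Theorem 4.** *(a) For every $d$, every choice of $\tau_1,\dots,\tau_M$, every $Q$ and every $\mu\in\Delta$,*
$$s^Q(\mu)\le C\lambda^{-1/2}\log^3(e/\lambda).$$
*If $\max_j\tau_j\le2^p\min_j\tau_j$ for an integer $p\ge1$, then also $s^Q(\mu)\le Cp\log(e/\lambda)$.*

*(b) Let $\lambda\le1/16$, $\tau_j=2^j$ and $M\ge C\lambda^{-1/2}\log(e/\lambda)$. There is a distribution $P_X$ on $\mathbb R$ with $s^*\ge c\lambda^{-1/2}$.*

*Proof.* See Appendix D.

Combining Theorems 2 and 4 gives the worst-case rate.

**Corollary 1.** *Every Gaussian dictionary satisfies $\Omega^*\le C\Lambda^7\lambda^{-1/4}n^{-1/2}$, for all $d$ and $P_X$. In the setting of Theorem 4(b), if $\lambda^{-1/2}\ge C\Lambda^{12}$, some $P_X$ on $\mathbb R$ has $\Omega^*\ge c\Lambda^{-13}\lambda^{-1/4}n^{-1/2}$.*

The extremal distribution spreads over many length scales. By Theorem 4(a) this is necessary, because refining the bandwidth grid within a fixed range costs only logarithmic factors.

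## 7 Conclusion

For cross-validated multiple kernel ridge regression with $\lambda\ge1/n$, one label-free quantity determines the worst-case over-fitting of each dictionary, up to powers of $k\log(nM)$. The same quantity gives a penalty with oracle guarantees, and a quarter-power law for Gaussian mixtures.

The lower bound concerns the uniform error of CV under the absolute loss, with labels that may be unbounded. It does not assert that the CV minimizer always has a large risk. Extensions to leave-one-out CV, to the predictor refitted on all the data, and to the SVM remain open.

## Appendix A: Proof of Theorem 1

The plan is to show that each fitted predictor is close to the predictor fitted with a sparse weight vector, and then to chain over sparse vectors.

Let $\|f\|_*=\min\{\sum_j\|f_j\|_j:f=\sum_jf_j\}$. Then
$$\sup_x|f(x)|\le\|f\|_*\le\sqrt{|\mu|}\,\|f\|_\mu.$$
Put $\theta=kD\log^2n/n$, so that $\omega=1+\theta/\lambda$. Call a measure *admissible* if it is a convex combination of $P,P_{S_1},\dots,P_{S_k}$. The first inequality below is of a familiar type (compare [20]), and we prove the form we need.

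**Lemma 1.** *There is an event $\mathcal G$ of probability at least $1-\delta$ on which, for all admissible $Q,Q'$, all $f$ with $\|f\|_*<\infty$, and all $\mu\in\Delta$,*
$$\|f\|_Q^2\le C\big(\|f\|_{Q'}^2+\theta\|f\|_*^2\big),\tag{4}$$
$$1+s^Q(\mu)\le C\omega\,\big(1+s^{Q'}(\mu)\big).\tag{5}$$

*Proof.* Let $F=\{f:\|f\|_*\le1\}$. We first show that on any $n$ or fewer points, for $t\in(0,1]$, the class $F$ has a sup-norm $t$-cover of log-size at most $CD\log n/t^2$.

A function $f=\sum_jf_j\in F$ is the mean of the random function that equals $f_j/\|f_j\|_j$ with probability $\|f_j\|_j$, and zero otherwise. By Hoeffding's inequality, some average of $m=\lceil C\log n/t^2\rceil$ copies is within $t/2$ of $f$ at all the points. This average lies in the unit ball of $\mathcal H_\nu$, where $\nu\in\Delta$ is the vector of sampling frequencies. There are at most $(M+1)^m$ such vectors.

The dual Sudakov inequality [14, Section 3.3] states that a Euclidean unit ball has an $\epsilon$-cover in a seminorm $|\cdot|$ of log-size at most $C(\mathbb E|g|/\epsilon)^2$, where $g$ is standard Gaussian. For the maximum over the points, $\mathbb E|g|\le C\sqrt{\log n}$. So each of the balls has a $t/2$-cover of log-size $C\log n/t^2$, and the claim follows.

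Next, let $A,B$ be independent samples of size $q$. Condition on their union, and swap their $i$th points independently at random. For a fixed subset $E$ of the union, the event $|E\cap A|>3|E\cap B|+u$ has probability at most $e^{-u/8}$, by Hoeffding's inequality. Apply this to the sets $E=\{|f'|\ge3t/4\}$, with $f'$ in a $t/4$-cover and $t$ dyadic between $n^{-1/2}/2$ and $1$. Except with probability $\delta/(4k)$, we obtain for all these $t$ and all $f\in F$ that
$$\#\{x\in A:|f(x)|\ge t\}\le3\,\#\{x\in B:|f(x)|\ge t/2\}+CD\log n/t^2 .$$
Multiplying by $t^2$ and summing over $t$ gives, for some constant $C'\ge1$,
$$\|f\|_A^2\le C'(\|f\|_B^2+\theta)\quad\text{for all }f\in F.\tag{6}$$

We now replace one sample at a time by $P$.

- Suppose $\|f\|_A^2>C'(2\|f\|_P^2+\theta)$ for some $f\in F$. By Markov's inequality, (6) then fails with conditional probability at least $1/2$.
- Suppose $\|f\|_P^2>8C'(\|f\|_B^2+\theta)$ for some $f\in F$. Then $q\|f\|_P^2\ge8$. Since $|f|\le1$, Chebyshev's inequality gives $\|f\|_A^2\ge\|f\|_P^2/2$ with conditional probability at least $1/2$, and again (6) fails.

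Each of these two events therefore has probability at most $\delta/(2k)$. A union bound over the folds, homogeneity and averaging give (4).

For (5), take $\|g\|_j\le1$ and let $f$ be the minimizer in (1) for $Q'$. Since $\|g-f\|_*^2\le2+2\|f\|_\mu^2$, (4) gives
$$\|g-f\|_Q^2+\lambda\|f\|_\mu^2\le C\omega\big(\|g-f\|_{Q'}^2+\lambda\|f\|_\mu^2\big)+C\theta .$$
By (1) and (2), $s_j^Q\le C\omega s_j^{Q'}+C\mu_j\theta/\lambda$. Summing over $j$ proves (5). ∎

Fix a fold $T=S_i$. Let $U=S\setminus T$ and $Q=(P+P_U+P_T)/3$. Write $f_\nu$ for KRR trained on $U$ with any weights $\nu\ge0$. For $\mu\in\Delta$, put
$$\bar s=1+s^Q(\mu)\le2n,\qquad b=\sqrt\lambda\,\|f_\mu\|_\mu .$$
Let $\mathcal N_m$ be the set of averages of $m$ vectors $ae_j$, where $e_j$ is a coordinate vector and $a$ is zero or a power of two in $[1/(2n),4n]$. This set does not depend on the data, and $\log|\mathcal N_m|\le CmD$.

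**Lemma 2.** *On $\mathcal G$, for every $\mu\in\Delta$ and every $m\ge C_1\bar s\log n$, there is $\nu\in\mathcal N_m$ with*
$$\|f_\nu-f_\mu\|_Q\le Cb\sqrt{\omega\bar s/m}.$$

*Proof.* Write $s_j=s_j^Q(\mu)$. For $\mu_j>0$, let $a_j$ be the power of two with
$$\frac{\bar s\mu_j}{s_j+\mu_j}\le a_j<\frac{2\bar s\mu_j}{s_j+\mu_j},$$
and let $p_j=\mu_j/a_j$. Since $s_j\le n\mu_j$, we have $a_j\in[1/(2n),4n]$. Also $\sum_jp_j\le1$ and $s_j/p_j\le2\bar s$.

Let $\nu$ be the average of $m$ independent vectors, each equal to $a_je_j$ with probability $p_j$ and to zero otherwise. Then $\mathbb E\nu=\mu$. Define
$$\alpha=(L_\mu^U+\lambda)^{-1}y,\qquad g_j(x)=\langle K_j(x,\cdot),\alpha\rangle_U,\qquad h=\sum_j(\nu_j-\mu_j)g_j .$$
Then $f_\mu=\sum_j\mu_jg_j$ and $\|f_\mu\|_\mu^2=\sum_j\mu_j\|g_j\|_j^2$. Each of the following three events has probability at least $3/4$.

(i) $|\nu|\le4$. This is Markov's inequality.

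(ii) $L_\nu^U+\lambda\succeq\frac12(L_\mu^U+\lambda)$. By (1) and (2), $s_j^U\le3s_j$. After conjugation by $(L^U_\mu+\lambda)^{-1/2}$, the sampled matrices $a_jL_j^U$ are therefore positive semidefinite, have norm at most $6\bar s$, and have mean at most $I$. Their dimension is at most $n$. By the matrix Bernstein inequality [21], their average is within $1/2$ of its mean except with probability $2ne^{-cm/\bar s}$.

(iii) $\lambda\langle h,(L_\mu^Q+\lambda)^{-1}h\rangle_Q\le\epsilon^2$, where $\epsilon^2=8\bar sb^2/m$. Indeed, by (2) the expectation of the left side is at most
$$\frac\lambda m\sum_jp_ja_j^2\,\frac{s_j}{\mu_j}\|g_j\|_j^2=\frac\lambda m\sum_j\frac{s_j}{p_j}\,\mu_j\|g_j\|_j^2\le\frac{2\bar sb^2}m .$$

Fix $\nu$ satisfying all three. By (1) and (iii), we can write $h=h_1+h_2$ with $\|h_1\|_Q^2+\lambda\|h_2\|_\mu^2\le\epsilon^2$. Let $h'$ be the KRR fit to $h$ on $U$ with kernel $K_\nu$. By (1), (ii) and $\|\cdot\|_U^2\le3\|\cdot\|_Q^2$,
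$$\|h-h'\|_U^2+\lambda\|h'\|_\nu^2\le2\lambda\langle h,(L^U_\mu+\lambda)^{-1}h\rangle_U\le6\epsilon^2 .$$
On $U$ we have $y=(L_\nu^U+\lambda)\alpha-h$. By linearity of KRR, $f_\nu=\sum_j\nu_jg_j-h'$ as functions on the whole input space. Therefore
$$f_\nu-f_\mu=h-h'=h_1+(h_2-h').$$
Here $\|h_2-h'\|_U\le C\epsilon$, and $\|h_2-h'\|_*\le C\epsilon/\sqrt\lambda$ by (i). Inequality (4) gives $\|h_2-h'\|_Q\le C\sqrt\omega\,\epsilon$, which proves the lemma. ∎

**Lemma 3.** *Fix the loss and a function $g\in L^2(P_X)$. Outside an event of probability $\delta$, the following holds on $\mathcal G$ for every fold, every $\mu\in\Delta$ and $Q'\in\{P,P_S\}$:*
$$|(P-P_T)(\ell_{f_\mu}-\ell_g)|\le C\rho_{Q'}(\mu)\Big(\frac V{\sqrt\omega}+b\Big),$$
*where $V=\|\ell_{f_\mu}-\ell_g\|_P+\|\ell_{f_\mu}-\ell_g\|_T$.*

*Proof.* For fixed $\varphi\in L^2(P)$ and $u\ge1$, with probability at least $1-4e^{-u}$,
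$$|(P-P_T)\varphi|\le C\sqrt{u/q}\,\big(\|\varphi\|_P+\|\varphi\|_T\big).\tag{7}$$
To see this, take an independent copy $T'$ of $T$. Random swaps and Hoeffding's inequality give $|(P_T-P_{T'})\varphi|\le\sqrt{2u/q}\,(\|\varphi\|_T+\|\varphi\|_{T'})$, except with probability $2e^{-u}$. With probability at least $1/2$, the copy satisfies both $\|\varphi\|_{T'}\le2\|\varphi\|_P$ and $|(P-P_{T'})\varphi|\le2\|\varphi\|_P/\sqrt q$. This proves (7).

Condition on $U$. For every $m\ge1$, apply (7) with $u=CmD$ to all the functions $\ell_{f_\nu}-\ell_g$ and $\ell_{f_{\nu'}}-\ell_{f_\nu}$, where $\nu\in\mathcal N_m$ and $\nu'\in\mathcal N_{2m}$. The total failure probability is at most $\delta/k$.

Given $\mu$, let $m_r=2^r\lceil C_1\bar s\log n\rceil$ for $0\le r\le\lceil\log_2n\rceil$, and take $\nu_r\in\mathcal N_{m_r}$ from Lemma 2. Telescope from $g$ through $f_{\nu_0},f_{\nu_1},\dots$ to $f_\mu$.

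- The first link contributes at most $C\sqrt{m_0D/q}\,\big(V+b\sqrt{\omega\bar s/m_0}\big)$.
- Each of the $O(\log n)$ intermediate links contributes at most $Cb\sqrt{\omega\bar sD/q}$.
- The last link contributes at most $Cb\sqrt{\omega/n}$, by the Lipschitz property alone.

The sum is at most $C\sqrt{\bar sD/q}\,\big(V\sqrt{\log n}+b\sqrt\omega\log n\big)$. Finally, $\bar s\le C\omega(1+s^{Q'}(\mu))$ by (5). ∎

*Proof (of Theorem 1).* KRR satisfies $\|f_\mu\|_U^2+b^2=\langle y,f_\mu\rangle_U\le\|y\|_U^2\le2\|y\|_S^2$. Take $g=0$ in Lemma 3. By (4),
$$V\le\|f_\mu\|_P+\|f_\mu\|_T\le C\sqrt\omega\,\|y\|_S.$$
Averaging over the folds completes the proof. ∎

## Appendix B: Proof of Theorem 2

**Upper bound.** Apply Theorem 1 with $Q=P$ and $\delta=n^{-2}$, for which $\rho_P(\mu)\le C\Lambda^5\sqrt{(1+s^*)/n}$. On the exceptional event,
$$|R-\mathrm{CV}-Z|\le2\max_i\sup_x|f_\mu^i(x)|\le C\sqrt n\,\|y\|_S.$$
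By Cauchy–Schwarz, this event contributes at most $C/\sqrt n$ to the expectation. Since $\mathbb EZ=0$, the bound follows.

**Lower bound.** Operators, norms and inner products without a subscript refer to $L^2(P_X)$. Let $\lambda_0=C_0\Lambda^{12}\lambda$, where $C_0$ is a large absolute constant.

*Step 1: many non-redundant kernels.* Take $\mu$ attaining $s^*$. Let $s_j$ and $s$ be its stabilities with $\lambda_0$ in place of $\lambda$. By (2), $s\ge s^*\lambda/\lambda_0$. The hypothesis thus gives $m:=\lfloor s\rfloor\ge32$, and (3) gives $\lambda_0<1$. Put $G_0=(L_\mu+\lambda_0)^{-1}$.

As in [2], we pass to a random subfamily. Draw $m$ independent indices, choosing $j$ with probability $s_j/s$. If the $r$th index is $j$, let $K_r'=(\mu_j/s_j)K_j$, with operator $L_r'$. Then $\|G_0^{1/2}L_r'G_0^{1/2}\|=1$. By (2), there is a function $u_r$ of unit norm in the space of $K_r'$ with $\langle u_r,G_0u_r\rangle=1$. In particular, $u_r\otimes u_r\preceq L_r'$.

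Write $\sum_rK_r'=K_\nu$. Then $\mathbb E|\nu|\le1$ and $\mathbb EL_\nu\preceq L_\mu$. Define
$$\Phi(t)=\sum_{r=1}^m\langle u_r,(L_\nu+t)^{-1}u_r\rangle\le m .$$
Condition on the $r$th index and put $v=G_0u_r$. Then $\langle v,u_r\rangle=1$ and
$$\mathbb E\langle v,(L_\nu+\lambda_0)v\rangle\le\langle v,L_r'v\rangle+\langle v,(L_\mu+\lambda_0)v\rangle\le2 .$$
By Cauchy–Schwarz, the $r$th term of $\Phi(\lambda_0)$ is at least $1/\langle v,(L_\nu+\lambda_0)v\rangle$. Jensen's inequality gives $\mathbb E\Phi(\lambda_0)\ge m/2$. So $\Phi(\lambda_0)\ge m/4$ with probability at least $1/3$, while $|\nu|>4$ with probability at most $1/4$. Fix an outcome with $\Phi(\lambda_0)\ge m/4$ and $|\nu|\le4$.

*Step 2: the regularization level.* We have $\Phi(1)\le\sum_r\|u_r\|^2\le4\le m/8$ and $\log(1/\lambda_0)\le\log n$. Hence some $t\in[\lambda_0,1]$ satisfies $-t\Phi'(t)\ge m/(8\log n)$. Put
$$G=(L_\nu+t)^{-1},\qquad w_r=\sqrt t\,Gu_r,\qquad N=\sum_r\|w_r\|^2=-t\Phi'(t),\qquad\kappa=N/m .$$
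Then $1/(8\log n)\le\kappa\le1$.

We regard $w_r$ as the element $\sqrt t(\Sigma+t)^{-1}u_r$ of $\mathcal H_\nu$, where $\Sigma$ is the uncentered covariance operator on $\mathcal H_\nu$. For $g\in\mathbb R^m$, write $w_g=\sum_rg_rw_r$. Since $\|\sum_rg_ru_r\|_\nu\le\|g\|_2$,
$$\|w_g\|\le\|g\|_2,\qquad\|w_g\|_\nu\le\|g\|_2/\sqrt t,\qquad W(x):=\sum_rw_r(x)^2\le4/t .\tag{8}$$

*Step 3: the regression function.* Let $A_r=tGL_r'G\succeq w_r\otimes w_r$. The projection of $A_rw_r$ onto the span of $w_1,\dots,w_m$ has norm at least $\|w_r\|^3$. Averaging over the unit sphere of this span gives a unit vector $f^*$ in it with
$$\sum_r|\langle w_r,A_rf^*\rangle|\ge\sqrt{\frac2{\pi m}}\sum_r\|w_r\|^3\ge\sqrt{2/\pi}\;\kappa\sqrt N .$$
Changing the signs of the $u_r$, we may assume that every $\langle w_r,A_rf^*\rangle$ is nonnegative.

Let $\epsilon=\kappa/8$. For $\sigma\in\{\pm1\}^m$, consider the kernel
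$$K_{\nu(\sigma)}=\sum_r(1+\epsilon\sigma_r)K_r',\qquad|\nu(\sigma)|\le5.$$
KRR with this kernel and parameter $t$ equals KRR with weights $\mu(\sigma)=(\lambda/t)\nu(\sigma)\in\Delta$ and parameter $\lambda$. Let $f_\sigma$ be its population fit to $f^*$, and put
$$d_\sigma=f_\sigma-f^*=-t(L_{\nu(\sigma)}+t)^{-1}f^*,\qquad\|d_\sigma\|\le1 .$$
The operator $G^{1/2}(L_{\nu(\sigma)}-L_\nu)G^{1/2}$ has norm at most $\epsilon$. Expanding the inverse gives
$$\Big\|d_\sigma+tGf^*-\epsilon\sum_r\sigma_rA_rf^*\Big\|\le2\epsilon^2 .$$
From now on, $g$ is standard Gaussian in $\mathbb R^m$ and $\sigma=\operatorname{sign}g$. Since $\mathbb E\|w_g\|^2=N$,
$$\mathbb E\langle w_g,d_\sigma\rangle\ge\frac2\pi\epsilon\kappa\sqrt N-2\epsilon^2\sqrt N\ge\frac{\kappa^2\sqrt N}{25}.\tag{9}$$

*Step 4: the labels.* Let $\xi$ be an independent uniform sign, and set
$$y=f^*(x)+B(x)\xi,\qquad B(x)=a\big(\mathbb E_\sigma d_\sigma(x)^2\big)^{1/2},\qquad a=4\cdot10^4\kappa^{-4}.$$
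Then $\|B\|\le a$ and $\mathbb Ey^2\le1+a^2$. Let $[\cdot]_B$ denote clipping to $[-B(x),B(x)]$.

For each $x$, the event $|d_\sigma(x)|>B(x)$ has probability at most $a^{-2}$, and $w_g(x)$ is $N(0,W(x))$. Apply Hölder's inequality in $g$ with exponents $4,2,4$, and then Cauchy–Schwarz in $x$. This gives
$$\mathbb E\,|\langle w_g,d_\sigma-[d_\sigma]_B\rangle|\le2\sqrt{N/a}=\kappa^2\sqrt N/100 .\tag{10}$$

Let $T=S_1$ and $U=S\setminus T$. Let $\hat f_\sigma$ be the fit on $U$ with weights $\mu(\sigma)$, and put $\hat d_\sigma=\hat f_\sigma-f^*$. For fixed $\sigma$, work in $\mathcal H_{\nu(\sigma)}$, with feature map $\phi$ and empirical covariance operator $\hat\Sigma$ on $U$. Then
$$\hat f_\sigma-f_\sigma=(\hat\Sigma+t)^{-1}\zeta,\qquad\zeta=P_U[(y-f_\sigma(x))\phi(x)]-tf_\sigma .$$
The vector $\zeta$ is centered, so $\mathbb E\|\zeta\|_{\nu(\sigma)}^2\le Ca^2/n$. Moreover,
$$\|\hat f_\sigma-f_\sigma\|_U^2+t\|\hat f_\sigma-f_\sigma\|_{\nu(\sigma)}^2\le\|\zeta\|_{\nu(\sigma)}^2/t .$$
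Use Lemma 1 with $\delta=n^{-4}$, for which $\theta\le t$. On $\mathcal G$, inequality (4) gives $\|\hat f_\sigma-f_\sigma\|^2\le C\|\zeta\|^2_{\nu(\sigma)}/t$. Off $\mathcal G$, two clipped functions differ by at most $2B$. Therefore
$$\mathbb E\big\|[\hat d_\sigma]_B-[d_\sigma]_B\big\|^2\le Ca^2/(tn).$$
Taking $g$ independent of $U$ and combining this with (9) and (10), we get
$$\mathbb E\langle w_g,[\hat d_\sigma]_B\rangle\ge\sqrt N\Big(\frac{3\kappa^2}{100}-\frac{Ca}{\sqrt{tn}}\Big).\tag{11}$$

*Step 5: correlating $\sigma$ with the validation noise.* Let $x_1,\dots,x_q$ be the inputs of $T$. By (4) and (8), there is an absolute constant $C_2\ge1$ such that the $q\times m$ matrix $\Gamma_{ir}=w_r(x_i)/\sqrt{C_2q}$ has $\|\Gamma\|\le1$ with probability at least $1-n^{-4}$.

Take $U$, the inputs of $T$, the vector $g$ and a standard Gaussian $g'\in\mathbb R^q$ to be independent. Define
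$$\gamma=\Gamma g+(I-\Gamma\Gamma^{\top})^{1/2}g'\ \text{ if }\|\Gamma\|\le1,\qquad\gamma=g'\ \text{ otherwise}.$$
Given $U$ and the inputs, $\gamma$ is standard Gaussian. We may therefore generate the labels of $T$ with $\xi_i=\operatorname{sign}\gamma_i$, and $S$ has the correct law.

Clearly $\Omega\ge\mathbb E[R(\mu(\sigma))-\mathrm{CV}(\mu(\sigma))]$. For $i\ne1$, the fold $S_i$ is independent of $(g,S\setminus S_i)$, so its contribution has mean zero. For the first fold, use the identity
$$|\hat f_\sigma(x)-y|=\max\{B(x),|\hat d_\sigma(x)|\}-\xi\,[\hat d_\sigma(x)]_B .$$
The first term contributes equally to the risk and to CV in expectation, because the inputs of $T$ are independent of $(g,U)$. The second term contributes nothing to the risk. Hence
$$k\Omega\ge\mathbb E\,\xi_1[\hat d_\sigma(x_1)]_B .$$

Put $v=w_g(x_1)/\sqrt{C_2q}$ and $h=W(x_1)/(C_2q)$. By (8), $h\le4k/(tn)\le1/2$. Condition on $g$, $U$ and the inputs. If $\|\Gamma\|>1$, then $\xi_1$ has mean zero. If $\|\Gamma\|\le1$, then $\gamma_1\sim N(v,1-h)$, so $\xi_1$ has mean
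$$\psi=\operatorname{erf}\big(v/\sqrt{2(1-h)}\big),\qquad|\psi-\sqrt{2/\pi}\,v|\le C(h|v|+|v|^3).$$
Given only $x_1$, we have $v\sim N(0,h)$. Thus $\psi-\sqrt{2/\pi}\,v$ has conditional $L^2$ norm at most $Ch^{3/2}$. Using $|[\hat d_\sigma]_B|\le B$, $\mathbb EW(x_1)=N$ and Cauchy–Schwarz, we obtain
$$k\Omega\ge\sqrt{\frac2{\pi C_2q}}\;\mathbb E\langle w_g,[\hat d_\sigma]_B\rangle-\frac{Cak}{tn}\sqrt{\frac Nq}-\frac a{n^2}.$$
The last term is absorbed by the preceding one, since $\sqrt{N/q}\ge1/n$ and $t\le1$.

Now $tn\ge C_0\Lambda^{12}$ and $\kappa\ge1/(8\Lambda)$. For large $C_0$, both $a/\sqrt{tn}$ and $ak/(tn)$ are as small a multiple of $\kappa^2$ as we wish. By (11),
$$\Omega\ge c\kappa^2\sqrt{N/(kn)}.$$
Finally, divide the labels by $\sqrt{1+a^2}$. KRR is linear and the absolute loss is homogeneous, so
$$\Omega^*\ge c\,\kappa^{13/2}\sqrt{\frac m{kn}}\ge c\,\Lambda^{-13}\sqrt{\frac{s^*}n},$$
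where we used $m\ge s^*/(2C_0\Lambda^{12})$. ∎

## Appendix C: Proof of Theorem 3

(a) On the event of Theorem 1, for every $\mu\in\Delta$,
$$R(\hat\mu)\le\mathrm{CV}(\hat\mu)+\mathrm{pen}(\hat\mu)+Z\le\mathrm{CV}(\mu)+\mathrm{pen}(\mu)+Z\le R(\mu)+2\,\mathrm{pen}(\mu).$$

(b) Let $f^*(x)=\mathbb E[y\mid x]$. Apply Lemma 3 with $g=f^*$ to the two losses $([u]-y)^2$ and $([u]-f^*(x))^2$. Both are 4-Lipschitz, which affects only the constants. For a fixed fold, put
$$e=\|[f_\mu]-f^*\|_P^2,\qquad\hat e=\|[f_\mu]-f^*\|_T^2.$$
For both losses, $V\le C\sqrt{e+\hat e}$.

The second loss gives $|e-\hat e|\le C\rho(\sqrt{e+\hat e}+b)$, and hence $\hat e\le C(e+\rho^2+\rho b)$. The first loss then gives
$$|(P-P_T)(\ell_{f_\mu}-\ell_{f^*})|\le C\rho(\sqrt e+\rho+b)\le\varepsilon e+C(\rho^2/\varepsilon+\rho b).$$
The average of $e$ over the folds is $\mathcal E(\mu)$. With $Z'=(P-P_S)\ell_{f^*}$, we conclude that
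$$|R(\mu)-\mathrm{CV}(\mu)-Z'|\le\varepsilon\mathcal E(\mu)+\mathrm{pen}(\mu)\quad\text{for all }\mu\in\Delta .$$
The argument of (a) now yields $(1-\varepsilon)\mathcal E(\hat\mu)\le(1+\varepsilon)\mathcal E(\mu)+2\,\mathrm{pen}(\mu)$, and the claim follows from $\varepsilon\le1/2$. ∎

## Appendix D: Proof of Theorem 4

Put $l=\log(e/\lambda)$, and let $B$ be the power of two in $[4/\lambda,8/\lambda)$. We discard the indices with $\mu_j=0$.

**Lemma 4.** *The indices $j$ with $\tau_j\in[\tau/2,\tau]$ contribute at most $Cl$ to $s^Q(\mu)$.*

*Proof.* Let $t_j=2-\tau/\tau_j\in[0,1]$ and $u=\|x-x'\|^2/(2\tau)$. Then
$$K_j(x,x')=\sum_{a\ge0}t_j^a\,\frac{e^{-2u}u^a}{a!},\qquad \frac{e^{-2u}u^a}{a!}\le2^{-a}.$$
Keeping the first $a_0=\lceil\log_2(2/\lambda)\rceil$ terms changes the kernel by at most $\lambda$. So for each unit vector $v$, the function $j\mapsto\langle v,L_jv\rangle$ is within $\lambda$ of a function $\psi_v$ in a fixed linear space of dimension at most $a_0$.

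We follow the total sensitivity argument of [12]. Equip this space with the norm $\|\psi\|_1=\sum_j\mu_j|\psi(j)|$, the sum being over the indices of the lemma. By Auerbach's lemma, it has a basis $(\chi_a)$ of unit vectors in which every coefficient of any $\psi$ is at most $\|\psi\|_1$ in absolute value. Since $\|\psi_v\|_1\le\langle v,L_\mu v\rangle+\lambda$,
$$\langle v,L_jv\rangle\le\big(\langle v,L_\mu v\rangle+\lambda\big)\Big(1+\sum_a|\chi_a(j)|\Big).$$
By (2), these $s_j$ sum to at most $1+a_0$. ∎

*Proof (of Theorem 4(a)).* The second assertion follows from Lemma 4. For the first, let block $i\in\mathbb Z$ consist of the indices with $B^i\le\sqrt{\tau_j}<B^{i+1}$. By Lemma 4, each block contributes at most $Cl^2$.

Let $\pi_r(x)$ be the $Q$-mass of the closed ball of radius $r$ about $x$, and define
$$\Psi_i=\int\log\big(\lambda+\pi_{B^i}(x)\big)\,dQ(x).$$
This sequence is nondecreasing and its total increase is at most $l$. Hence the *level* $\lfloor\Psi_i/\sqrt\lambda\rfloor$ takes $O(l/\sqrt\lambda)$ values. Call block $i$ *quiet* if $\Psi_{i-1}$ and $\Psi_{i+2}$ have the same level. There are $O(l/\sqrt\lambda)$ other blocks, and together they contribute at most $Cl^3/\sqrt\lambda$.

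Let $J$ be the set of indices in the quiet blocks of one level. Let $i\le i'$ be its extreme blocks, and put $r=B^{i-1}$ and $r'=B^{i'+2}$. Every kernel in $J$ is at least $1-\lambda$ at distances up to $2r$, and at most $\lambda$ at distances of $r'/2$ or more. Split the input space into
$$X_1=\{\pi_{r'}\le2\lambda\},\qquad X_2=\{\pi_{r'}>2\lambda,\ \pi_{r'}\ge2\pi_r\},\qquad X_0=\{\pi_{r'}>2\lambda,\ \pi_{r'}<2\pi_r\}.$$

- For $x\in X_1$ and $j\in J$, we have $\int K_j(x,x')\,dQ(x')\le3\lambda$. By Schur's test, the compression of $L_j$ to $X_1$ has norm at most $3\lambda$.
- On $X_2$, we have $(\lambda+\pi_{r'})/(\lambda+\pi_r)\ge3/2$. Since $\Psi_{i'+2}-\Psi_{i-1}<\sqrt\lambda$, it follows that $Q(X_2)\le3\sqrt\lambda$. The compression of $L_j$ to $X_2$ therefore has norm at most $3\sqrt\lambda$.
- No two points $x,x'\in X_0$ are at a distance in $(2r,r'-r]$. Otherwise their $r$-balls would be disjoint and contained in both $r'$-balls. This gives $\pi_r(x)+\pi_r(x')<2\min\{\pi_r(x),\pi_r(x')\}$, which is impossible. So any two kernels in $J$ differ by at most $\lambda$ on $X_0\times X_0$.

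Apply the triangle inequality for the seminorms $\langle v,L_jv\rangle^{1/2}$ to the three pieces of $v$. For $j,j'\in J$, this gives
$$\langle v,L_jv\rangle^{1/2}\le\langle v,L_{j'}v\rangle^{1/2}+6\lambda^{1/4}\|v\|_Q,\qquad\text{so}\qquad L_j\preceq2L_{j'}+72\sqrt\lambda\,I .$$
Average over $j'\in J$ with weights $\mu_{j'}/\mu(J)$, where $\mu(J)=\sum_{j\in J}\mu_j$. Then $L_j\preceq2L_\mu/\mu(J)+72\sqrt\lambda\,I$, and (2) gives
$$\sum_{j\in J}s_j\le2+72\,\mu(J)/\sqrt\lambda .$$
Summing over the levels, the quiet blocks contribute at most $Cl/\sqrt\lambda$. ∎

*Proof (of Theorem 4(b)).* Let $m=\lfloor\lambda^{-1/2}\rfloor\ge4$. Let $P_X$ spread mass $1/m$ uniformly over each interval $I_i=[B^{2i},2B^{2i}]$, $1\le i\le m$. Put weight $1/m$ on each of the kernels with $\sqrt\tau=B^{2j+1}$, $1\le j\le m$. These belong to the dictionary by the assumption on $M$, and we renumber them by $j$.

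Let $\chi_j$ be the indicator of $I_1\cup\dots\cup I_j$. The $j$th kernel has the following properties.

- It is at least $1-2/B^2$ within this union.
- It is at most $e^{-B^2/8}$ between the union and the later intervals.
- From any point, its $P_X$-integral over the later intervals is at most $\sqrt{2\pi}/B$.

Schur's test therefore gives $\|L_j-\chi_j\otimes\chi_j\|\le4/B\le\lambda$.

For $j<m$, take the unit vector $v=\sqrt{m/2}\,(\mathbf 1_{I_j}-\mathbf 1_{I_{j+1}})$. Then $\langle v,\chi_j\rangle^2=1/(2m)$, and $\langle v,\chi_i\rangle=0$ for $i\ne j$. By (2) and $\lambda\le m^{-2}$,
$$s_j\ge\frac{m^{-1}\big(1/(2m)-\lambda\big)}{1/(2m^2)+2\lambda}\ge\frac1{10}.$$
Hence $s^*\ge(m-1)/10\ge c\lambda^{-1/2}$. ∎
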